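# Facets of the Time-Indexed Scheduling Polytope for a Fixed Number of Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the right-hand side of a facet inducing inequality for the time-indexed formulation of nonpreemptive single-machine scheduling can be when the number of jobs is fixed. The polytope is the convex hull of the partial schedules, inequalities have relatively prime integral coefficients, and the maximum is taken over all horizons and all integral processing times up to $p$. For two jobs the answer is 1. We prove that it is $\Theta(p^3)$ for three jobs and $2^{\Theta(p)}$ for any fixed number of four or more jobs. The exponential lower bound holds for equal processing times; the cubic one uses three different processing times. Both lower bounds carry over to the coefficients of every integral description of the convex hull of the complete schedules. The cubic upper bound rests on a structural result: for three jobs, the differences between consecutive coefficients of a facet form a circulation in a graph with at most four independent cycles.

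*Key words:* scheduling, time-indexed formulation, facet inducing inequalities, size of coefficients, circulations.

## 1 Introduction

The facets of a packing polytope are often studied in order of increasing right-hand side. Those with a small right-hand side tend to have a combinatorial form that can be used in a separation algorithm. It is then natural to ask how far such a study must be continued before it has found all facets.

For the time-indexed formulation of single-machine scheduling, the first steps are well understood. Sousa and Wolsey [1992] gave three classes of valid inequalities, and Crama and Spieksma [1996] gave classes of facets for jobs of equal length. Van den Akker, Van Hoesel, and Savelsbergh [1999] characterized all facets with right-hand side 1 or 2 of the polytope of partial schedules and used them in a branch-and-cut algorithm. Waterer, Johnson, Nobili, and Savelsbergh [2002] identified these facets as clique and lifted 5-hole inequalities of a node packing problem.

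In all these classes the right-hand side is at most the number of jobs, whatever the processing times. Moreover, for a fixed number of jobs the scheduling problem is solved by a simple dynamic program. One might therefore expect that a few jobs give rise to small right-hand sides only. In this paper we show that this is true just for two jobs, and we determine what happens otherwise.

Let $R_n(p)$ be the largest right-hand side of a facet of the polytope of partial schedules, written with relatively prime integral coefficients, over all instances with $n$ jobs and processing times at most $p$. We prove that

$$R_2(p)=1,\qquad R_3(p)=\Theta(p^3),\qquad R_n(p)=2^{\Theta(p)}\quad\text{for every fixed } n\ge 4 .$$

The first statement and the exponential upper bound follow from standard arguments. Our contribution consists of the two lower bounds, which also apply to the coefficients needed for complete schedules, and the cubic upper bound. Three jobs are special because they have only two cyclic orders, and these become the two sides of a bipartite graph.

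## 2 Problem formulation

We are given $n\ge2$ jobs with positive integral processing times $p_j$ and an integral horizon $T\ge Q$, where $Q=\sum_j p_j$. For $s=0,\dots,T-p_j$, the binary variable $x_{js}$ equals 1 if job $j$ starts at time $s$. Period $t$ runs from time $t-1$ to time $t$. The set $S$ of *complete* schedules is described by

$$\sum_{s}x_{js}=1\qquad(j=1,\dots,n),\tag{1}$$

$$\sum_{j}\ \sum_{s=t-p_j}^{t-1}x_{js}\le 1\qquad(t=1,\dots,T).\tag{2}$$

Replacing $=$ by $\le$ in (1) gives the set $S^*$ of partial schedules, which we simply call schedules. The convex hulls are denoted by $P_S$ and $P_{S^*}$; the former is a face of the latter.

The polytope $P_{S^*}$ is full-dimensional and down-monotone. Apart from the nonnegativity constraints, each of its facets is therefore induced by a unique inequality $ax\le k$ with relatively prime integral coefficients, and $0\le a_{js}\le k$ (Hammer, Johnson, and Peled [1975]). By a *facet inducing inequality* we always mean one of this form. Its support is $V=\{(j,s)\mid a_{js}>0\}$. A schedule $x$ has *slack* $k-ax$, and it is *tight* if the slack is zero.

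**Lemma 1** *Let $ax\le k$ be facet inducing, with $k\ge2$. Then $|V|\le2(n-1)Q$, and the intervals $[s,s+p_j]$ with $(j,s)\in V$ cover at most $3(n-1)Q$ periods.*

**Proof.** Fix a job $j$. Since the inequality is not $\sum_s x_{js}\le1$, some tight schedule omits $j$. If $(j,s)\in V$, then job $j$ started at $s$ overlaps a job $i$ of this schedule, for otherwise it could be added. Job $i$ overlaps fewer than $p_i+p_j$ positions of job $j$, and these cover at most $p_i+2p_j$ periods. Now sum over the ordered pairs $(i,j)$. □

**Lemma 2** *We have $R_2(p)=1$ and $R_n(p)\le n^{n(n-1)p}$.*

**Proof.** Let $ax\le k$ be facet inducing. There are $|V|$ tight schedules whose restrictions to $V$ form the rows of a nonsingular matrix $M$. By Cramer's rule $(\det M)\,a/k$ is integral, so $k$ divides $\det M$. Each row of $M$ has at most one 1 per job. If $n=2$, then $M$ is totally unimodular and $k=1$. In general, Hadamard's inequality gives $k\le n^{|V|/2}$, and Lemma 1 applies if $k\ge2$. □

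## 3 Facet inducing inequalities for four or more jobs

We first describe a method for proving that large coefficients are needed. We then apply it to four or more jobs, where the construction is short. In Section 4 the same method is applied to three jobs.

### 3.1 Forcing relations between coefficients

An instance *requires spread* $R$ if every finite system of inequalities with integral coefficients that, together with (1), describes $P_S$ contains an inequality $ax\le k$ with $|a_{js}-a_{js'}|\ge R$ for some $j,s,s'$. Adding multiples of (1) does not affect these differences.

The facet inducing inequalities for $P_{S^*}$ and the nonnegativity constraints form such a system. Hence an instance that requires spread $R\ge2$ has a facet inducing inequality with right-hand side at least $R$. We locate such an inequality by means of the following standard fact.

**Lemma 3** *Let $F$ be a nonempty face of $P_S$ and let $z\in S\setminus F$. Every finite system that, together with* (1), *describes $P_S$ contains an inequality that is tight on $F$ and has positive slack at $z$.* □

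To construct $F$, we shift time so that the horizon runs from $-p$ to $T-p$, where $p=\max_j p_j$. We specify the times at which each job is allowed to be the *first*, the *middle*, or the *last* job. If $n\ge4$, each job also gets one *parking* time. These times will be chosen so that the complete schedules with a first, a middle, and a last job, in this order, and with all other jobs parked, are the vertices of a face $G$ of $P_S$.

Next we choose a constant $K$, a nondecreasing function $A_i$ for each job $i$ that may be first, and a nonincreasing function $C_m$ for each job $m$ that may be last. If job $j$ may start at time $t$ as the middle job, we put

$$B_j(t)=K-\max\{A_i(t)+C_m(t+p_j)\mid i,j,m\text{ distinct}\}.\tag{3}$$

In our constructions, each value $A_i(t)$ in (3) is also taken at an allowed completion time $t'\le t$ of job $i$ as the first job. Likewise, each value $C_m(t+p_j)$ is taken at an allowed start time $t''\ge t+p_j$ of job $m$ as the last job.

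Consider a schedule in $G$ whose first job $i$ is completed at $t'$, whose middle job $j$ starts at $t$, and whose last job $m$ starts at $t''$. We give it the weight $A_i(t')+B_j(t)+C_m(t'')$. This weight is linear in $x$, provided that a start time allowed for two roles has the same weight in both. By monotonicity the weight is at most $K$. The schedules of weight $K$ are thus the vertices of a face $F$.

Let $ax\le k$ be valid for $P_S$ and tight on $F$. Using (1), we may assume that the parking times have coefficient zero. We define:

- $\alpha_i(t)$, the coefficient in $a$ of job $i$ as the first job, completed at the earliest allowed time $t'$ with $A_i(t')=A_i(t)$;
- $\gamma_m(t)$, the coefficient in $a$ of job $m$ as the last job, started at the latest allowed time $t''$ with $C_m(t'')=C_m(t)$.

Thus $\alpha_i(t)$ depends only on $i$ and the value $A_i(t)$, and $\gamma_m(t)$ depends only on $m$ and the value $C_m(t)$.

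**Property 1** *Suppose that the pair $(i,m)$ attains the maximum in* (3).

(a) *If $(i',m')$ attains it too, then $\alpha_i(t)+\gamma_m(t+p_j)=\alpha_{i'}(t)+\gamma_{m'}(t+p_j)$.*

(b) *If job $m$ may start at $t''$ as the last job and $C_m(t'')<C_m(t+p_j)$, then $\gamma_m(t+p_j)-\gamma_m(t'')$ is the slack of a schedule $z\in S\setminus F$ that does not depend on $a$.*

**Proof.** Start job $j$ at $t$, and place jobs $i$ and $m$ at the positions that define $\alpha_i(t)$ and $\gamma_m(t+p_j)$. This schedule lies in $F$, so $\alpha_i(t)+\gamma_m(t+p_j)=k-a_{jt}$. This proves (a). For (b), postpone job $m$ to the position that defines $\gamma_m(t'')$. □

### 3.2 An exponential lower bound

Let $n\ge4$ and $N\ge5$. All jobs have processing time $p=2N+1$, and $T=(n+1)p$. The allowed times are as follows.

- Jobs 1, 2, 3 may be first, with completion time in $[0,2N]$.
- Jobs 1, 2, 3, 4 may be the middle job, with start time in $[0,2N]$.
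- Jobs 1, 2, 3 may be last, with start time in $[p,p+2N]$.
- Jobs 1, 2, 3, 4 have parking time $3p$, and each job $j\ge5$ has parking time $(j-1)p$.

Each of the three ranges can hold only one job, and so can time $3p$. Setting all other variables to zero therefore gives a face $G$ as required.

Let $f_0=1$, $f_1=2$, and $f_{r+2}=f_{r+1}+f_r$. Let $h(r)=1$ for even $r$ and $h(r)=2$ for odd $r$. We take $K=0$ and, for $t\in\{2r,2r+1\}$ with $0\le t\le2N$,

$$\begin{aligned}
A_{h(r)}(t)&=f_r, & C_{h(r)}(t+p)&=-f_{r+1},\\
A_{h(r+1)}(t)&=f_{r+1}, & C_{h(r+1)}(t+p)&=-f_r,\\
A_3(t)&=0, & C_3(t+p)&=\begin{cases}-f_{r+1}&\text{if }t=2r,\\-f_{r+2}&\text{if }t=2r+1.\end{cases}
\end{aligned}$$

These functions have the required monotonicity. For a valid inequality that is tight on $F$, we write $\alpha^r$, $\gamma^r$, and $\zeta^r$ for the coefficients that belong to the value $f_r$ of $A_{h(r)}$, the value $-f_r$ of $C_{h(r+1)}$, and the value $-f_r$ of $C_3$, respectively. The function $\alpha_3$ is constant. Put $\delta_r=\gamma^r-\gamma^{r+2}$ for $0\le r\le N-1$. This is a difference of two coefficients of the same job.

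**Property 2** *Each $\delta_r$ is the slack of a fixed schedule in $S\setminus F$, and $\delta_{r+2}=\delta_{r+1}+\delta_r$ for $0\le r\le N-3$.*

**Proof.** Let job 4 be the middle job at time $2r$. The pairs $(h(r),h(r+1))$, $(h(r+1),h(r))$, and $(h(r+1),3)$ give the value 0 in the maximum in (3), and the other three pairs give negative values. Property 1(b), applied to the first of these pairs, proves the first claim. Property 1(a) gives

$$\alpha^r+\gamma^r=\alpha^{r+1}+\gamma^{r+1}=\alpha^{r+1}+\zeta^{r+1}\qquad(0\le r\le N).$$

Hence $\alpha^r+\gamma^r$ equals a constant $\kappa$, and $\zeta^{r+1}=\gamma^{r+1}$.

Now let job $h(r+1)$ be the middle job at time $2r+1$, where $r\le N-1$. The only pairs in (3) are $(h(r),3)$ and $(3,h(r))$, and both give the value $-f_{r+1}$. Hence $\alpha^r+\zeta^{r+2}=\alpha_3+\gamma^{r+1}$, that is,

$$\gamma^{r+2}=\gamma^{r+1}+\gamma^r+\alpha_3-\kappa .$$

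Subtracting the equation for $r+2$ from the one for $r$ proves the second claim. □

**Theorem 1** *Let $n\ge4$, $N\ge5$, and $\varphi=(1+\sqrt5)/2$. The instance with $n$ jobs of length $p=2N+1$ and horizon $(n+1)p$ requires spread $\varphi^{N-3}$. Consequently, $R_n(p)=2^{\Theta(p)}$ for every fixed $n\ge4$.*

**Proof.** By Lemma 3 and Property 2, every integral description of $P_S$ contains an inequality that is tight on $F$ and has $\delta_1\ge1$. Since $\delta_0\ge0$, the recurrence gives $\delta_{N-1}\ge\varphi^{N-3}$. The last statement follows from Lemma 2 and the monotonicity of $R_n$. □

## 4 Facet inducing inequalities for three jobs

Right-hand sides 1 and 2 do not suffice even for three short jobs.

**Example 1** Let $p_1=p_2=p_3=3$ and $T=12$. Consider $ax\le3$ with the following coefficients.

| start time | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
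| job 1 | 0 | 0 | 1 | 2 | 1 | 1 | 1 | 0 | 0 | 0 |
| job 2 | 0 | 1 | 1 | 2 | 2 | 1 | 1 | 1 | 0 | 0 |
| job 3 | 0 | 1 | 2 | 2 | 2 | 2 | 1 | 1 | 1 | 0 |

No schedule uses two coefficients 2. Three consecutive jobs always give the value 3, and moving the outer jobs outward does not increase it. Hence the inequality is valid.

The tight two-job schedules form a connected bipartite graph on $V\setminus\{(1,4)\}$. Together with the tight schedules with start times $(2,5,8)$ and $(4,1,7)$, they determine $a$ on $V$ up to a factor. Each position outside $V$ can be added to some tight schedule, so the inequality is facet inducing.

The general analysis has three parts. We first construct instances that require cubic spread. We then describe the structure of an arbitrary facet, and finally use this structure to prove a matching upper bound.

### 4.1 A cubic lower bound

Let $N\ge4$ be even. The numbers $(M_1,M_2,M_3)=(N-1,N,N+1)$ are pairwise relatively prime, and their product is $\Delta=N^3-N$. We shall force the coefficients of job $h$ to decrease in $M_h$ equal steps, with the same total decrease for all three jobs.

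Let $L=12N+60$, $p=5L$, $(p_1,p_2,p_3)=(p-24,p-12,p)$, and $T=4p$. Each job may be

- first, with completion time in $[0,4L]$;
- the middle job, with start time in $[0,4L]\cup\{p\}$;
- last, with start time in $\{p\}\cup[p+25,2p]$.

Let $G$ be the face on which no other start times are used and the machine is busy between times $-1$ and $0$. Since $4L<p_1$, the allowed positions that cover this period are exactly those of a first job. The other two jobs cannot both start in $[0,4L]$, and they cannot both start in $[p+25,2p]$. So the earlier of them is a middle job and the later one is a last job, as required.

We define $A_j$ and $C_j$ in three stages $h=1,2,3$. In stage $h$, let $u$ and $v$ be the other two jobs, with $p_u<p_v$. Put $\tau=(p_v-p_u)/12\in\{1,2\}$ and $\mu=\Delta/M_h$, and introduce the local time $r=(t-hL)/\tau$. For all $t$, let

$$C_h(t+p_v)=-\mu\,\min\{M_h,\max\{0,\lfloor r/6\rfloor\}\}.$$

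Then $C_h$ equals $0$ up to time $hL+p-12$, and it equals $-\Delta$ from time $hL+p+12N+12$ onward. In particular, it is $0$ up to time $p+25$ and $-\Delta$ from time $2p-24$ onward.

If $0\le r\le6M_h+6$, then all times $t+p_j$ lie in $[hL+p-24,\;hL+p+12N+24]$. By the choice of $L$, the functions $C_u$ and $C_v$ are constant on this interval, with values $\bar C_u$ and $\bar C_v$, say. For $hL\le t<(h+1)L$, let

$$\begin{aligned}
A_h(t)&=K_h+\mu\lfloor (r+3)/6\rfloor,\\
A_u(t)&=K_h+\bar C_u+\mu\lfloor (r-2)/3\rfloor,\\
A_v(t)&=K_h+\bar C_v+\mu\lfloor (r-4)/3\rfloor .
\end{aligned}$$

For every job $j$, let $A_j(t)=0$ if $t<L$ and $A_j(t)=K_4$ if $t\ge4L$. We choose $K_1,\dots,K_4$ successively so large that all $A_j$ are nondecreasing, and we take $K=K_4-\Delta$. Then $B_j(p)=0=C_j(p)$, so all requirements of Section 3.1 are met.

For a valid inequality that is tight on $F$, we write $\gamma_h^q$ for the coefficient that belongs to the value $-\mu q$ of $C_h$, where $0\le q\le M_h$.

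**Property 3** *For each job $h$, the sequence $\gamma_h^0,\dots,\gamma_h^{M_h}$ is an arithmetic progression.*

**Proof.** For three jobs, (3) involves only two pairs $(i,m)$ and $(m,i)$. Both attain the maximum if and only if

$$A_i(t)-C_i(t+p_j)=A_m(t)-C_m(t+p_j).$$

In that case Property 1(a) gives the same equation for $\alpha$ and $\gamma$.

Since $\lfloor(r+3)/6\rfloor+\lfloor r/6\rfloor=\lfloor r/3\rfloor$ and $p_u=p_v-12\tau$, we have

$$\begin{aligned}
A_h(t)-C_h(t+p_v)&=K_h+\mu\lfloor r/3\rfloor &&(0\le r<6M_h+6),\\
A_h(t)-C_h(t+p_u)&=K_h+\mu(\lfloor r/3\rfloor-2) &&(12\le r\le6M_h+6).
\end{aligned}$$

Let $r\equiv2\pmod3$ and $11\le r\le6M_h+2$. Both pairs attain the maximum in each of the following three cases, as all differences $A-C$ involved are equal to $K_h+\mu(r-2)/3$:

(i) the middle job is $v$, started at local time $r$;

(ii) the middle job is $h$, started at local time $r+2$;

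(iii) the middle job is $u$, started at local time $r+4$.

The values of $A_u$ and $C_u$ are the same in (i) and (ii), and those of $A_v$ and $C_v$ are the same in (ii) and (iii). Writing $\alpha_h[r]$ for the value of $\alpha_h$ at local time $r$, we can thus combine the three equations into

$$\alpha_h[r]-\gamma_h^{\lfloor r/6\rfloor}=\alpha_h[r+4]-\gamma_h^{\lfloor (r+4)/6\rfloor-2}.\tag{4}$$

Let $2\le q\le M_h$. The definition of $A_h$ implies that $\alpha_h[6q-1]=\alpha_h[6q+2]$ and $\alpha_h[6q+3]=\alpha_h[6q+6]$. Comparing (4) for $r=6q-1$ and for $r=6q+2$, we obtain $\gamma_h^{q}-\gamma_h^{q-1}=\gamma_h^{q-1}-\gamma_h^{q-2}$. □

**Property 4** *The number $D=\gamma_h^0-\gamma_h^{M_h}$ does not depend on $h$, and it is the slack of a fixed schedule in $S\setminus F$.*

**Proof.** If the middle job starts at time 0, then both pairs attain the maximum in (3). Property 1(b) gives the second claim. Moreover, the last job $h$ can then start at time $p$, or at the latest time at which $C_h=0$, without the schedule leaving $F$. Hence $\gamma_h^0=a_{h,p}$. By definition, $\gamma_h^{M_h}=a_{h,2p}$.

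Every schedule that completes one job at time $4L$ and starts the others at times $p$ and $2p$ has weight $K$. Interchanging the latter two jobs $j$ and $m$ gives $a_{j,p}+a_{m,2p}=a_{m,p}+a_{j,2p}$, which proves the first claim. □

**Theorem 2** *Let $N\ge4$ be even and $p=60N+300$. The instance with processing times $p-24$, $p-12$, $p$ and horizon $4p$ requires spread $N^3-N$.*

**Proof.** By Lemma 3 and Property 4, every integral description of $P_S$ contains an inequality that is tight on $F$ and has $D>0$. By Property 3, $D$ is divisible by $M_1$, $M_2$, and $M_3$, and hence by $\Delta$. □

### 4.2 The structure of a facet

Let $ax\le k$ be any facet inducing inequality for an instance with three jobs. We wrap the time axis around a circle of length $H=T+3Q$.

For a coefficient vector $b$, let $b_j$ be the $H$-periodic function on $\mathbb Z$ with $b_j(s)=b_{js}$ for $0\le s\le T-p_j$ and $b_j(s)=0$ for $T-p_j<s<H$. For $y\in\mathbb Z^3$, put $b(y)=\sum_j b_j(y_j)$. Define

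$$Y^+=\{y\in\mathbb Z^3\mid y_1+p_1\le y_2,\ \ y_2+p_2\le y_3,\ \ y_3+p_3\le y_1+H\},$$

and define $Y^-$ by interchanging jobs 2 and 3.

A vector $y\in Y^+\cup Y^-$ represents the schedule $x$ that starts job $j$ at $y_j\bmod H$ if this is at most $T-p_j$, and omits job $j$ otherwise. Clearly $b(y)=bx$. Every schedule is represented: place its omitted jobs consecutively from time $T$, and add $H$ to the start times that precede that of job 1.

Let $X^\pm=\{y\in Y^\pm\mid a(y)=k\}$. By symmetry, we may assume that $X^+\neq\emptyset$. We give the definitions and proofs for $X^+$; those for $X^-$ are analogous. If $X^-$ is empty, then every object with superscript $-$ is taken to be a copy of the one with superscript $+$.

The set $Y^+$ is closed under the componentwise minimum $\wedge$ and maximum $\vee$, and every $b$ satisfies

$$b(y)+b(z)=b(y\wedge z)+b(y\vee z).\tag{5}$$

As $a\le k$ on $Y^+$, the set $X^+$ is closed under $\wedge$ and $\vee$ too. It is also invariant under translation by $(H,H,H)$. We choose a chain

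$$y^0<y^1<\dots<y^g=y^0+(H,H,H)$$

in $X^+$, in the componentwise order, into which no further element of $X^+$ can be inserted. Its pairs of consecutive elements are called *steps*.

**Property 5** *If $b$ is constant on the chain, then it is constant on $X^+$.*

**Proof.** Extend the chain periodically in both directions. Let $y\in X^+$ and $z^r=y\wedge y^r$. The vector $z^r\vee y^{r-1}$ belongs to $X^+$ and lies between $y^{r-1}$ and $y^r$, so it equals one of them. Since $z^r\wedge y^{r-1}=z^{r-1}$, equation (5) gives $b(z^r)=b(z^{r-1})$. Finally, $z^r=y^r$ for sufficiently small $r$, and $z^r=y$ for sufficiently large $r$. □

Let $E=\{(j,s)\mid 1\le j\le3,\ 0\le s\le T-p_j+1\}$. The *difference vector* $d\in\mathbb R^E$ of $b$ is given by $d_{js}=b_j(s)-b_j(s-1)$. Put $w_j(d)=\sum_s d_{js}$. A vector $d$ is a difference vector if and only if $w_1(d)=w_2(d)=w_3(d)=0$.

For $e=(j,s)\in E$, let $\nu^+(e)$ be the integer with $y^0_j<s+\nu^+(e)H\le y^0_j+H$. We say that $e$ *belongs* to the unique step $(y,y')$ with $y_j<s+\nu^+(e)H\le y'_j$. Then $b(y')-b(y)$ is the sum of $d_e$ over the elements $e$ that belong to this step.

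Each element of $E$ belongs to one step of the $+$ chain and one step of the $-$ chain. Thus $E$ is the edge set of a bipartite multigraph $\Gamma$ whose nodes are the steps. Let $Z$ be the space of vectors $d\in\mathbb R^E$ that sum to zero at every node. If all edges are directed from the $+$ side to the $-$ side, then $Z$ is the space of circulations. It has a basis of *cycle vectors*, which are alternately $1$ and $-1$ along a cycle and zero elsewhere. Finally, put

$$\lambda(d)=\sum_{e\in E}\bigl(\nu^+(e)-\nu^-(e)\bigr)d_e .$$

**Property 6** *The solutions $d\in Z$ of $w_1(d)=w_2(d)=\lambda(d)=0$ are exactly the multiples of the difference vector of $a$.*

**Proof.** Summing over the nodes on one side gives $w_1+w_2+w_3=0$ on $Z$. Hence the vectors $d\in Z$ with $w_1(d)=w_2(d)=0$ are exactly the difference vectors of those $b$ that are constant on each of the two chains.

Let $\eta=y^0_j\bmod H$. The function $\nu^+(j,s)$ is constant for $s>\eta$, and it is larger by one for $s\le\eta$. As $w_j(d)=0$, we find

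$$\sum_s\nu^+(j,s)\,d_{js}=\sum_{s\le\eta}d_{js}=b_j(y_j^0).$$

So $\lambda(d)$ is the difference between the values of $b$ on the two chains. By Property 5, the solutions correspond to those $b$ for which $bx$ is constant over all tight schedules. Since these schedules affinely span a hyperplane, these $b$ are exactly the multiples of $a$. □

**Theorem 3** *For three jobs, the difference vector of a facet inducing inequality is a circulation in a graph $\Gamma$ with at most four independent cycles. In particular, the numbers $|a_{js}-a_{j,s-1}|$ take at most nine different nonzero values.*

**Proof.** By Property 6, three equations cut out a line in $Z$, so $\dim Z\le4$. Consider the subgraph formed by the edges with a nonzero difference. It has no node of degree one, and the two edges at a node of degree two have the same absolute value. A component that is a cycle thus contributes one value. A component with $q\ge2$ independent cycles has at most $3q-3$ edges after its nodes of degree two are suppressed. The total is at most nine. □

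### 4.3 A cubic upper bound

On a cycle vector, each of the three equations in Property 6 can take a value of order $T$. Cramer's rule then gives only $k=O(T^4)$. We first replace $T$ by $Q$, and then gain one factor by finding a combination of the equations that is bounded on all cycle vectors.

We use sequential lifting (Padberg [1973]). Suppose that an integral inequality with positive right-hand side induces a facet of the node packing polytope of an induced subgraph. Then the other nodes can be given integral coefficients so that it induces a facet for the whole graph, with the same right-hand side.

**Lemma 4** *If three jobs admit a facet inducing inequality with right-hand side $k\ge2$ for some horizon, then they admit one for a horizon $T$ with $Q\le T\le6Q$.*

**Proof.** The restriction of the inequality to $V$ induces a facet of the node packing polytope of the conflict graph on $V$. Deleting a period that is not covered by any interval of $V$ changes neither the lengths of these intervals nor this graph. If the horizon exceeds $6Q$, then by Lemma 1 we can delete such periods until it equals $6Q$. Now lift the other variables. The coefficients remain relatively prime. □

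From now on we assume that $T\le6Q$, so that $H\le9Q$. Let $o^+=(0,p_1,p_1+p_2)$ and $o^-=(0,p_1+p_3,p_1)$. The *phases* of an edge $e=(j,s)$ are

$$\theta^\pm(e)=s+\nu^\pm(e)\,Q-o^\pm_j .$$

Jobs move in the same step only when they push one another. The next property expresses this in terms of phases.

**Property 7** *Let $(y,y')$ be a step of the $+$ chain and $\ell=\sum_{j=1}^3(y'_j-y_j)$. The phases $\theta^+$ of any two edges of this step differ by at most $9\ell$.*

**Proof.** Write $o=o^+$. Extend the job indices to all integers by $y_{j+3}=y_j+H$, $y'_{j+3}=y'_j+H$, $p_{j+3}=p_j$, and $o_{j+3}=o_j+Q$. Then $o_{j+1}=o_j+p_j$ for all $j$.

For each of the two edges $e$, decrease its job index by $3\nu^+(e)$. This gives indices $i\le j$ and times $s,s'\in[0,T]$ such that

$$y_i<s\le y'_i,\qquad y_j<s'\le y'_j,$$

and the two phases are $s-o_i$ and $s'-o_j$. In particular, $y_j-y_i<T+(y'_i-y_i)$.

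Suppose that $\ell>Q$. Since $y_j-y_i<2H$, we have $j-i\le5$. The phases then differ by at most $T+2Q<9\ell$.

Now suppose that $\ell\le Q$. Then $y_j-y_i<T+Q$, which implies $j\le i+2$ and $y_{i+3}-y_j>2Q$. Call an index $h$ *blocked* if $y'_h+p_h>y_{h+1}$. If all of $j,\dots,i+2$ were blocked, then summation would give $y_{i+3}-y_j<\ell+Q\le2Q$. So some $h'\in\{j,\dots,i+2\}$ is not blocked.

Assume that some $h\in\{i,\dots,j-1\}$ is not blocked either. The index sets $\{h+1,\dots,h'\}$ and $\{h'+1,\dots,h+3\}$ partition the three jobs. They contain $j$ and $i+3$, respectively, so each contains a job that moves in this step. As neither $h$ nor $h'$ is blocked, moving only one of the two groups from $y$ to $y'$ gives a vector in $Y^+$. The values of $a$ at these two vectors add up to $2k$, so both vectors lie in $X^+$. Either of them could be inserted into the chain, a contradiction.

Hence $i,\dots,j-1$ are all blocked. For these indices $h$ we have

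$$y_h-o_h\le y_{h+1}-o_{h+1}<y'_h-o_h .$$

The union of the intervals $[y_h-o_h,\,y'_h-o_h]$ for $h=i,\dots,j$ is therefore an interval. It has length at most $\ell$ and contains both phases. □

Properties 6 and 7 together yield the upper bound.

**Theorem 4** *For three jobs with total processing time $Q$ and any horizon, every facet inducing inequality for $P_{S^*}$ has right-hand side $O(Q^3)$. Consequently, $R_3(p)=\Theta(p^3)$.*

**Proof.** By Lemma 4 we may assume that $T\le6Q$. Define

$$\lambda'(d)=\frac1Q\sum_{e\in E}\bigl(\theta^+(e)-\theta^-(e)\bigr)d_e=\lambda(d)-\sum_{j=1}^3\frac{o_j^+-o_j^-}{Q}\,w_j(d).\tag{6}$$

Let $c$ be a cycle vector. At each node, $c$ uses either no edges or two edges with opposite signs. The numbers $\ell$ of the steps of one chain add up to $3H$. Property 7 therefore gives

$$\Bigl|\sum_e\theta^\pm(e)\,c_e\Bigr|\le27H\le243\,Q,$$

and hence $|\lambda'(c)|\le486$. Furthermore, $|w_j(c)|\le T+1$, so (6) gives $|\lambda(c)|=O(Q)$.

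Let $c^1,\dots,c^q$ be a basis of $Z$ that consists of cycle vectors; we know that $q\le4$. The values of $w_1$, $w_2$, and $\lambda$ on this basis form an integral $3\times q$ matrix, which has rank $q-1$ by Property 6. Its kernel contains a nonzero vector whose entries are, up to sign, minors of order $q-1$.

If $q\le3$, these minors are $O(Q^2)$. If $q=4$, they do not change when the row $\lambda$ is replaced by $\lambda'$, because of (6) and the relation $w_3=-w_1-w_2$ on $Z$. The new row is bounded, so the minors are again $O(Q^2)$.

We obtain a nonzero integral vector with entries $O(Q^2)$ that is a multiple of the difference vector of $a$. The coefficients of $a$ are partial sums of its differences, so these differences are relatively prime and the multiplier is an integer. Thus all differences of $a$ are $O(Q^2)$, and all its coefficients are $O(Q^3)$. A tight schedule uses at most three coefficients, so $k=O(Q^3)$.

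The last statement follows from $Q\le3p$, Theorem 2, and the monotonicity of $R_3$. □

## 5 Related research and conclusions

Van den Akker, Van Hoesel, and Savelsbergh [1999] fix the right-hand side and allow any number of jobs. They find that, for right-hand side 1 or 2, all but at most three jobs follow a common pattern. We have fixed the number of jobs and allowed any right-hand side. Their facets, together with the nonnegativity constraints, describe $P_{S^*}$ completely for two jobs. For three jobs, no extension of their list to a fixed larger right-hand side does so for all processing times.

The case of two jobs also follows from the node packing interpretation of Waterer et al. [2002], since the conflict graph is then the complement of a bipartite graph and hence perfect. The determinant estimate in Lemma 2 is the usual one for 0-1 polytopes. Ziegler [2000] describes it, along with the examples with huge coefficients that follow from the work of Alon and Vũ [1997]. Pêcher and Wagler [2010] showed that claw-free graphs with stability number three can have facets with arbitrarily many different coefficients. These examples are not scheduling polytopes, and we know of no earlier bounds on the growth of $R_n(p)$ for fixed $n\ge3$ beyond the determinant estimate.

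Two ingredients of Section 4.2 are classical. The optimal solutions of a modular function on a lattice form a sublattice (Topkis [1978]). Passing between values and their partial sums turns a circular problem into a network problem with a side condition, as in Bartholdi, Orlin, and Ratliff [1980]. To these we have added the pairing of the two cyclic orders and the phase estimate of Property 7.

For cutting plane algorithms, Theorems 1 and 2 have the following consequence. For every $k\ge2$, there are instances with three jobs of length $O(k^{1/3})$, and with four jobs of equal length $O(\log k)$, for which (1) and all valid inequalities with integral coefficients in $[-k,k]$ fail to describe $P_S$. For a suitable linear objective, the resulting lower bound is therefore strictly below the optimum.

This concerns exactness only, and the remaining gap may be small. Suppose that $x\ge0$ satisfies all valid inequalities for $P_{S^*}$ with nonnegative integral coefficients and right-hand side at most $k$. For any facet inducing inequality $ax\le k'$, rounding down the coefficients of $ka/k'$ shows that $k\,ax/k'\le k+n$. Hence $x/(1+n/k)\in P_{S^*}$.

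Two questions remain open. Our cubic construction uses three different processing times, and we have not determined the order of growth for three jobs of equal length. For four or more jobs, Lemma 2 and Theorem 1 leave the base of the exponential undetermined.
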